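# Zero-Shot Multi-class Domain Generalization at the Bayes Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** In zero-shot domain generalization, the test domains contain classes for which no label has ever been observed. We study this problem when each class contributes at most one object to a domain, independently of the other classes. We prove that every model that approximately reproduces the *unlabeled* domains classifies at nearly the Bayes risk, up to the names of the new classes. The result is uniform in the number of classes $c$ and needs no separation, smoothness or irreducibility assumption. For a family $\mathcal M$ of candidate models, it follows that $O_\varepsilon(1+c^{-1}\log|\mathcal M|)$ domains suffice for excess risk $\varepsilon$, even if all classes are new. We also show that a factor $\log c$ can be necessary, and that the dependence on $1/\varepsilon$ cannot be polynomial.

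## 1 Introduction

A classifier for *domain generalization* (DG) is trained on several labeled domains and applied to a new one, of which it sees only the unlabeled data. Deshmukh et al. (2019) gave the first generalization bound for multi-class DG. They closed with two problems: to improve the dependence on the number of domains, and to handle test domains that contain a class missing from training.

Their main application suggests a model for both. A ground station observes one anonymous track from each of $c$ satellites and must identify them. Tracks vary from one domain to the next, and their distributions overlap. The other tracks help to identify a given one, because no satellite produces two. Now suppose that some satellites never appear in the labeled data. We show that anonymous observations are enough to track them almost as well as an oracle that knows every distribution.

### 1.1 Formal Problem Statement

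Let $\mathcal X$ be a standard Borel space, and let $*$ mean "absent". A *model* is a tuple $\nu=(\nu_1,\dots,\nu_c)$ of distributions on $\mathcal X\cup\{*\}$. A domain consists of independent features $X_k\sim\nu_k$. Its unlabeled version is the multiset $S=\{X_k:X_k\ne *\}$. A possibly randomized rule $h$ gives a label $h(S,x)$ to each $x\in S$. Its risk and the Bayes risk are

$$
\mathcal E_\nu(h)=\frac1c\sum_{k=1}^c\mathbb P\big(X_k\neq *,\ h(S,X_k)\ne k\big),\qquad \mathcal E^*_\nu=\inf_h\mathcal E_\nu(h).
$$

Classes $1,\dots,c_0$ are *seen* and the others are *new*. The learner receives $N$ labeled domains containing only the seen classes, and $N$ unlabeled domains $S^1,\dots,S^N$ drawn from the full model. All domains are independent. New classes have no observable names, so the excess risk is

$$
\operatorname{Exc}_\nu(h)=\min_\sigma\mathcal E_\nu(\sigma\circ h)-\mathcal E_\nu^*,
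$$

where $\sigma$ ranges over the permutations fixing every seen class. One permutation must serve for all future domains.

**Remarks:** (1) If no class is absent, then $P_{XY}=c^{-1}\sum_k\delta_{(X_k,k)}$, observing $S$ amounts to observing $P_X$, and $\mathcal E_\nu$ is the DG risk of Deshmukh et al. for the 0–1 loss. (2) Their zero-shot problem has $c=c_0+1$. We allow every $0\le c_0\le c$, and we use several unlabeled domains. (3) A feature may be a whole track or cluster.

### 1.2 Related Problems

Novelty detection and open-set adaptation also learn a new class from unlabeled data (Blanchard et al., 2010; Garg et al., 2022). They identify it through irreducibility or separability conditions. Vandermeulen and Scott (2019) identify mixture components without such conditions, from groups of observations known to share a label. Our groups carry the opposite information: their members have different labels.

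### 1.3 Prior Work on Domain Generalization

Blanchard et al. (2011, 2021) introduced rules that depend on the test marginal and proved universal consistency when all classes are labeled. Maniyar et al. (2020) study zero-shot DG empirically, using semantic descriptions of the classes.

The bound of Deshmukh et al. controls the estimation error over an $\ell_{2,p}$ ball of radius $R$, for a kernel bounded by $B^2$. Up to logarithms, its domain term is $BRc^{1/2-1/\max\{2,p\}}N^{-1/2}$. With equally likely classes, every function in that ball has Crammer–Singer risk at least $1-2BRc^{-1/p}$. To see this, replace the largest competing score by the average competing score. Hence a ball that attains risk $1/2$ has a domain term of order at least $\sqrt{c/N}$.

### 1.4 Analysis of Anonymous Observations

For a known model, labeling $S$ is a planted matching problem. Fan et al. (2026) prove that the posterior is locally approximable in a one-dimensional geometric model. Han and Niles-Weed (2024) and Liang and Han (2025) compare shuffled independent observations with i.i.d. ones.

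For an unknown model, exact identification by factoring a polynomial goes back at least to work on anonymous auctions (Lamy, 2012). The law of $S$ can be learned in total variation (Daskalakis et al., 2015). That approach does not recover the classes, and its sample size grows with $|\mathcal X|$, which must be of order at least $c$ for constant accuracy to be possible. We know of no earlier guarantee, uniform in $c$, that passes from unlabeled fit to Bayes risk.

### 1.5 Summary of Contributions and Outline

We prove (1) that unlabeled fit controls excess risk, uniformly over all models; (2) a resulting bound on the number of domains, which allows misspecification; and (3) lower bounds for the dependence on $c$ and on the accuracy. Section 2 describes the algorithm, Section 3 contains the upper bounds, and Section 4 the lower bounds.

## 2 Minimum-Distance Learning Algorithm

Call a function of multisets *1-Lipschitz* if adding a point changes it by at most one. Define

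$$
W(\nu,\nu')=\sup_{\phi\ \text{1-Lipschitz}}\big(\mathbb E_\nu\phi(S)-\mathbb E_{\nu'}\phi(S)\big),\qquad
D(\nu,\nu')=\frac1c\Big(W(\nu,\nu')+\sum_{k\le c_0}\operatorname{TV}(\nu_k,\nu'_k)\Big).
$$

Thus $D$ is the largest difference in means among the statistics $c^{-1}[\phi(S)+\sum_{k\le c_0}\phi_k(X_k)]$ with $\phi$ 1-Lipschitz and $0\le\phi_k\le1$. It involves no label of a new class.

**Fitting.** Let $\mathcal M$ be a finite set of models. For each pair in $\mathcal M$, fix a statistic that attains at least half of their distance $D$. Following Yatracos (1985), let $\hat\nu\in\mathcal M$ minimize the largest discrepancy between the model means and the empirical means of these statistics.

**Prediction.** Suppose first that $a_k=\nu_k(\{*\})>0$ for all $k$. Let $f_k$ be the density of $\nu_k$ on $\mathcal X$ with respect to a dominating measure $\lambda$, and put

$$
L_k(S)=\frac{\mathbb P_\nu(X_k=*\mid S)}{a_k},\qquad h_\nu(S,x)\in\arg\max_k f_k(x)L_k(S-x).
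$$

Appendix A.1 defines $L_k$ for every $S$. Since $L_k$ is the density of the law of the domain without class $k$ relative to the law of $S$, the expected number of correct labels of any rule $h$ is

$$
\mathbb E_\nu\int\sum_k\mathbf 1\{h(S+x,x)=k\}\,f_k(x)L_k(S)\,d\lambda(x).\tag{1}
$$

So $h_\nu$ is a Bayes rule.

For a general model we create absences artificially. First pad $S$ to size $c$ with copies of an extra feature value, so that every class is present. Write $\nu_k^\rho=(1-\rho)\nu_k+\rho\delta_*$ for the thinned version of the padded model. The rule $h_\nu^\rho(S,x)$ deletes each point other than $x$ with probability $\rho$ and then applies $h_{\nu^\rho}$.

## 3 Generalization Error Analysis

We use the following conditions. The third is optional.

- **A I** The data come from a model $\nu$ as in Section 1.1.
- **A II** Some $\nu'\in\mathcal M$ satisfies $c^{-1}\sum_k\operatorname{TV}(\nu_k,\nu'_k)\le\alpha$.
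- **A III** In every model considered, each class is absent with probability at least $\rho>0$.

Throughout, $C$ and $\tau_0$ denote positive absolute constants.

### 3.1 Main Results

**Theorem 1 (Unlabeled fit controls excess risk).** *Let $\nu,\nu'$ be any models with $D(\nu,\nu')\le\tau$, where $0<\tau\le\tau_0$.*

*(a) Under A III,*
$$\operatorname{Exc}_\nu(h_{\nu'})\le C\rho^{-3/2}\big(\log(1/\tau)\big)^{-1/8}.$$

*(b) Without A III, taking $\rho=(\log(1/\tau))^{-1/24}$,*
$$\operatorname{Exc}_\nu(h^\rho_{\nu'})\le C\big(\log\log\log(1/\tau)\big)^{-1/3}.$$

**Theorem 2 (Number of domains).** *Under A I and A II, with probability at least $1-\delta$,*

$$
D(\nu,\hat\nu)\le\tau:=15\alpha+9\sqrt{\frac{\log(|\mathcal M|/\delta)}{Nc}}.
$$

*On this event, if $\tau\le\tau_0$, Theorem 1 applies with $\nu'=\hat\nu$.*

Taking $\mathcal M$ to be a product of covers gives the following.

**Corollary 3.** *For every $\varepsilon\in(0,1)$ there are $\alpha_\varepsilon>0$ and $C_\varepsilon$, depending only on $\varepsilon$, with the following property. Suppose each $\nu_k$ lies in a known family that has an $\alpha_\varepsilon$-cover in total variation of size $e^{H_k}$. Then*

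$$
N\ge \frac{C_\varepsilon}{c}\Big(\sum_{k=1}^cH_k+\log\frac1\delta\Big)
$$

*suffices for excess risk $\varepsilon$ with probability $1-\delta$. Under A III, one may take $C_\varepsilon$ and $1/\alpha_\varepsilon$ to be $\exp(O(\rho^{-12}\varepsilon^{-8}))$.*

**Remark.** Suppose class $k$ is $\mathcal N(m_k,I_d)$, with $m_k$ within distance $R$ of a known nominal position. Then $O_{\varepsilon,\delta}(d\log(2+R))$ domains suffice, whatever the number of classes and however much they overlap. For a family with shared parameters and $\log(|\mathcal M|/\delta)\le c/C_\varepsilon$, taking $N=1$ suffices.

### 3.2 Sketch of Proof

The distributions $\nu_k$ cannot be recovered uniformly in total variation. For example, when many classes share a few feature values, the counts reveal little beyond two moments. We recover a class only where it accounts for a noticeable share of the total density, and then show that this is enough.

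The following three lemmas are proved in full in Appendix A. Primes refer to $\nu'$, and $\lambda$ dominates both models.

**Lemma 4 (Robust factorization).** *Suppose $W(\nu,\nu')\le\tau c$ with $\tau$ sufficiently small, and $\nu_k=\nu_k'$ for $k\le c_0$. Then some permutation $\sigma$ fixing the seen classes satisfies*

$$
\frac1c\int\max_k|f_{\sigma(k)}-f'_k|\,d\lambda\le C\big(\log(1/\tau)\big)^{-1/4}.
$$

**Lemma 5 (Small shares do not matter).** *Assume A III, and let*

$$
\Delta=\frac1c\Big(\int\max_k|f_k-f_k'|\,d\lambda+W(\nu,\nu')\Big).
$$

*Then $\mathcal E_\nu(h_{\nu'})-\mathcal E_\nu^*\le20\rho^{-3/2}\sqrt\Delta$.*

Because $\Delta$ takes a maximum over $k$, it can be small even when every $\operatorname{TV}(\nu_k,\nu'_k)$ is of order one.

**Lemma 6 (Thinning).** *If every class is always present and $\rho$ is sufficiently small, then*

$$
\frac{\mathcal E^*_{\nu^\rho}}{1-\rho}\le\mathcal E_\nu^*+C\big(\log\log(1/\rho)\big)^{-1/3}.
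$$

In both Lemmas 4 and 6, "sufficiently small" refers to an absolute constant.

**Proof of Theorem 1.** (a) Replace the seen classes of $\nu'$ by those of $\nu$. The resulting model is within $2\tau c$ of $\nu$ in $W$, so Lemma 4 gives a permutation $\sigma$. Undoing the replacement adds at most $2\tau$ to the bound in that lemma. Relabeling does not change $W$. Lemma 5, applied to $\nu'$ relabeled by $\sigma$, therefore has $\Delta\le C(\log(1/\tau))^{-1/4}$.

(b) Excess risk is a sum of nonnegative conditional regrets, so scoring the padded points can only increase it. Composing a 1-Lipschitz function with padding gives a 2-Lipschitz function, and averaging over thinning preserves the Lipschitz constant. Hence $D(\nu^\rho,\nu'^\rho)\le2\tau$. For the padded model,

$$
\mathcal E_{\nu^\rho}(\sigma\circ h_{\nu'^\rho})=(1-\rho)\,\mathcal E_\nu(\sigma\circ h^\rho_{\nu'}).
$$

Apply (a) to the thinned models, and then Lemma 6. ∎

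**Proof of Theorem 2.** Changing one labeled feature moves an empirical mean by at most $1/(Nc)$. Changing one unlabeled feature moves it by at most $2/(Nc)$. By McDiarmid's inequality and a union bound, with probability $1-\delta$ all the chosen statistics are within $t=\sqrt{5\log(|\mathcal M|/\delta)/(Nc)}$ of their means.

The model $\nu'$ in A II has $D(\nu,\nu')\le3\alpha$. Its discrepancy, and hence that of $\hat\nu$, is at most $3\alpha+t$. Thus $D(\hat\nu,\nu')\le4(3\alpha+t)$, and the triangle inequality finishes the proof. ∎

## 4 Lower Bounds

In this section all classes are new.

**Proposition 7.**

*(a) Suppose the classes are uniform on the pairs of an unknown partition of $\{1,\dots,2c\}$ into pairs. If $1\le N\le\frac18\log_2c-3$, every learner has expected excess risk at least $1/20$ for some partition.*

*(b) For every $c\ge2$ there are two models satisfying A III with $\rho=1/2$ such that, if $N\le c^c/2$, every learner has expected excess risk at least $1/(22c^4)$ on one of them.*

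In (a) we have $H_k\le2\log(2c)$, so $\Theta(\log c)$ unlabeled domains are necessary and sufficient at any fixed accuracy below $1/20$. With labels, $N$ domains would give risk at most $2^{-N}$. By (b), $C_\varepsilon\ge\exp(\Omega(\varepsilon^{-1/4}))$. For fixed $\rho\le1/2$, the optimal $C_\varepsilon$ is therefore $\exp(\varepsilon^{-\Theta(1)})$.

**Proof.** (a) The Bayes risk is zero. Choose the partition uniformly, and let $r$ be the learner's expected excess risk. Apply its rule to two further domains. For each label used exactly once in each of them, list the two points that receive it.

On average, half of the classes show both of their points, and each wrong label spoils at most two classes. So the list contains at least $c/2-4rc$ true pairs in expectation.

Conditionally on all internal randomness, there are at most $4^{c(N+2)}$ possible lists. A fixed list of at most $c$ pairs contains $c/4$ or more true pairs with probability at most $2^cc^{-c/4}$. The product of these two numbers is at most $2^{-c}$. Hence $1/2-4r\le1/4+2^{-c}$, which gives $r\ge1/20$.

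(b) On the circle with its uniform probability measure, take

$$
f^\theta_k(x)=c^{-1}\big(1+\cos(x-\theta-2\pi k/c)\big),\qquad\theta\in\{0,\pi/c\}.
$$

The density of a configuration of $n<c$ points is a trigonometric polynomial in $\theta$ of degree at most $n$ with period $2\pi/c$. It is therefore constant in $\theta$. The two laws of $S$ differ only when all classes are present, so they are within $c^{-c}$ in total variation.

On the event $|S|=1$, the best label is the nearest center $\theta+2\pi k/c$. The centers of the two models cut the circle into $2c$ arcs. Whatever the two permutations are, a label can be best for both models on at most $c$ of these arcs. On the middle half of any arc, a label that is not best loses density at least

$$
c^{-1}\big(\cos(3\pi/4c)-\cos(5\pi/4c)\big)\ge2c^{-3}.
$$

So the two excess risks of any rule sum to at least $c^{-1}(1-1/c)^{c-1}\cdot\frac14\cdot2c^{-3}\ge1/(2ec^4)$. The two laws of the training data are within $1/2$ in total variation. The average expected excess risk is thus at least $1/(8ec^4)$. ∎

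Independence cannot simply be dropped. Let $(X_1,X_2)$ be uniform on $\{(1,2),(3,4)\}$ in one problem and on $\{(1,2),(4,3)\}$ in another. Both have Bayes risk zero and the same law of $S$, and every rule has excess risk at least $1/4$ in one of them.

## 5 Conclusion and Future Work

With independent classes, unlabeled domains determine a nearly Bayes-optimal classifier, and labels are needed only to name the classes. The number of domains is governed by the complexity of the model per class.

Several limitations remain. The fitting step is an exhaustive search. The guarantee concerns the average over classes, so it says little about one particular class when $c$ is large. The exponents of $\varepsilon$ in the upper and lower bounds differ, and the rate in Theorem 1(b) is of qualitative value only. It would also be useful to know which forms of dependence between classes still permit such a theorem.

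## Appendix A. Proofs of Lemmas 4–6

Repeated feature values are treated as distinct points. Formally, attach an independent uniform tag to each point. This changes none of the risks or distances above.

### A.1 Random matchings

Let $G$ be a finite bipartite graph with edge weights $w_e\ge0$ and vertex activities $z_v>0$. Draw a matching $M$ with probability proportional to $\prod_{e\in M}w_e\prod_{v\text{ unmatched}}z_v$, and let $Z(G)$ be the normalizing sum. Put $R_v(G)=Z(G-v)/Z(G)$. Then $\pi_v=z_vR_v$ is the probability that $v$ is unmatched, and

$$
1/R_v(G)=z_v+\sum_uw_{uv}R_u(G-v).\tag{2}
$$

We use the following classical facts (Heilmann and Lieb, 1972).

**Fact.** *Deleting $v$ weakly decreases $\pi_u$ on the side of $v$ and weakly increases it on the other side. Moreover, $\sum_{u\ne v}|\pi_u(G-v)-\pi_u(G)|\le1$.*

The signs follow from (2) by induction on the number of vertices. The difference between the numbers of unmatched vertices on the two sides is deterministic, so the sum equals $1-\pi_v(G)$. Deleting $v$ is the same as conditioning on its being unmatched. Hence the unmatched indicators on one side are negatively correlated. We handle zero activities by adding $\eta$ to them and letting $\eta\downarrow0$. The limits exist because the probabilities are bounded rational functions of $\eta$.

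Now match classes to the points of $S$, with weights $f_k(x)$, class activities $a_k$ and point activities zero. This is the posterior law of the labeling, and we define $L_k(S)=\pi_k/a_k$ for every $S$. Under A III,

$$
0\le L_k\le1/\rho,\qquad\|L(S+x)-L(S)\|_1\le1/\rho.\tag{3}
$$

### A.2 Proof of Lemma 4

Take $\lambda=\sum_k(\nu_k+\nu_k')$ on $\mathcal X$, and work in $L^2(\lambda)$. Let $\mathcal V$ be the indexed family of the $2c$ densities. Then $\sum_{v\in\mathcal V}v=1$ pointwise, $\int v\le1$ and $\|v\|\le1$.

Fix a small $\beta>0$. Call $u\in\mathcal V$ *heavy* if $\|u\|^2\ge\beta$, and put $B_u=\{v:\langle u,v\rangle\ge\beta/4\}$. Since $\sum_v\langle u,v\rangle\le1$, we have $|B_u|\le4/\beta$.

**Clusters.** Join two members of $\mathcal V$ if their distance is at most $\eta=\beta^2/16$, and let $K_u$ be the connected component of a heavy $u$. A vertex within $4/\beta$ steps of $u$ is within distance $\beta/4$ of it. Such a vertex has $\langle u,v\rangle\ge3\beta/4$ and so lies in $B_u$. As $|B_u|\le4/\beta$, every vertex of $K_u$ is of this kind.

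Call $K_u$ *balanced* if it contains equally many densities from the two models. We show that this holds for most heavy $u$.

**A separating function.** For heavy $u$, let

$$
g_u=\frac12\Big(u+\frac\beta4\sum_{v\in B_u}\xi_vv\Big),\qquad t_v=\langle v,g_u\rangle,
$$

where the numbers $\xi_v\in[0,1]$ may depend on $u$. Then $\sum_vt_v=\int g_u\le1$. Each $v$ lies in at most $4/\beta$ of the sets $B_u$, so $\sum_{u\text{ heavy}}g_u\le1$ pointwise. Also $t_v\ge3\beta/8$ on $K_u$, and $t_v\le\beta/4$ outside $B_u$.

Choose the $\xi_v$ independently and uniformly. For $v\in K_u$ and $v'\in B_u\setminus K_u$, the coefficients of $\xi_v$ and $\xi_{v'}$ in $t_v-t_{v'}$ differ by $\beta\|v-v'\|^2/8$. One of them therefore has modulus at least $\beta\eta^2/16$, and

$$
\mathbb P(|t_v-t_{v'}|\le2\gamma)\le64\gamma/(\beta\eta^2).
$$

There are at most $4/\beta^2$ such pairs. With $\gamma=2^{-17}\beta^7$, a union bound lets us fix $\xi$ so that $|t_v-t_{v'}|>2\gamma$ whenever $v\in K_u$ and $v'\notin K_u$.

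**Counting zeros.** Keep each $x\in S$ independently with probability $g_u(x)$, and let $n_u$ be the number of points kept. Let $\theta_u$ be the total variation distance between the laws of $n_u$ under $\nu$ and $\nu'$. For any sets $A_u$, the function $S\mapsto\sum_u\mathbb P(n_u\in A_u\mid S)$ is 1-Lipschitz, because $\sum_ug_u\le1$. Hence

$$
\sum_{u\text{ heavy}}\theta_u\le\tau c.\tag{4}
$$

By independence,

$$
\Phi_\nu(\zeta):=\mathbb E_\nu(1-1/\zeta)^{n_u}=\prod_k\big(1-\langle f_k,g_u\rangle/\zeta\big),
$$

and likewise for $\nu'$. Let $\Omega$ be the union of the open discs of radius $\gamma$ around the $t_v$ with $v\in K_u$. On $\partial\Omega$ we have $\beta/4\le|\zeta|\le2$, and $|\zeta-t_v|\ge\gamma$ for every $v\in\mathcal V$.

At most $8/\beta$ factors have $t_v>\beta/8$, and each has modulus at least $\gamma/2$. The product of the other factors has modulus at least $\exp(-2\sum_vt_v/|\zeta|)\ge e^{-8/\beta}$. Thus $|\Phi_\nu|\ge(\gamma/6)^{8/\beta}$ on $\partial\Omega$.

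Put $R=5/\beta$, so that $|1-1/\zeta|\le R$ on $\partial\Omega$. Under either model, $\mathbb E R^{2n_u}\le e^{R^2}$. A maximal coupling and Cauchy–Schwarz give

$$
|\Phi_\nu-\Phi_{\nu'}|\le2e^{R^2/2}\sqrt{\theta_u}\quad\text{on }\partial\Omega.
$$

If $\theta_u\le e^{-C_1/\beta^2}$ for a suitable absolute $C_1$, Rouché's theorem shows that $\Phi_\nu$ and $\Phi_{\nu'}$ have equally many zeros in $\Omega$. This says that $K_u$ is balanced.

Take $\beta^2=2C_1/\log(1/\tau)$. By (4), at most $\sqrt\tau\,c\le\beta c$ heavy densities lie in unbalanced components.

**The permutation.** Pair each seen class with itself. Its two densities lie in the same component, so removing them preserves balance. In each balanced $K_u$, pair the remaining densities across the two models. These pairs are at distance at most $\beta/2$.

Pair the rest arbitrarily, and use $\|v-v'\|^2\le\|v\|^2+\|v'\|^2$, which holds for nonnegative functions. Then

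$$
\sum_k\|f_{\sigma(k)}-f'_k\|^2\le c\beta^2/4+2c\beta+c\beta\le4c\beta.
$$

Since $\lambda(\mathcal X)\le2c$, Cauchy–Schwarz gives $\int\max_k|f_{\sigma(k)}-f'_k|\le3c\sqrt\beta$. ∎

### A.3 Proof of Lemma 5

We may assume $\Delta\le1$. Put

$$
g_k=\min(f_k,f'_k),\qquad u_k=f_k-g_k,\qquad u=\sum_ku_k,
$$

define $u'$ likewise, and let $v=\max(u,u')$. Testing $W$ with sums over the points of $S$ gives $\int|u-u'|\le W(\nu,\nu')$.

**A common reference law.** Generate a domain from $\nu$ by placing each class independently in one of four states:

- *common*, with a point of density $g_k$;
- *residual*, with a point of density $u_k$;
- *marked* absent, with probability $\rho/2$;
- *unmarked* absent, with probability $a_k-\rho/2$.

Let $I_k$ indicate the last state. Let $\Xi$ consist of the labeled common points, the set $J$ of marked classes, and the unlabeled residual points. Write $P$ for its law.

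Let $Q$ keep the law of the first two components and replace the third by an independent Poisson process of intensity $v$. The same construction applied to $\nu'$ gives the same $Q$.

**Relative entropy.** We use the modified logarithmic Sobolev inequality of Wu (2000). For a probability density $F$ with respect to a Poisson process of intensity $v\,d\lambda$, it gives

$$
\mathbb E[F\log F]\le\mathbb E\int\frac{(F(T+x)-F(T))^2}{F(T)}\,v(x)\,d\lambda(x),
$$

with $0/0=0$. Apply it to the residual points $T$, conditionally on the first two components of $\Xi$. Here $F(T)=0$ implies $F(T+x)=0$. Expanding $F(T+x)$ according to the class of $x$ shows that

$$
v(x)\frac{F(T+x)}{F(T)}=\mathbb E_P[\Lambda(x)\mid\Xi],\qquad\Lambda(x)=\sum_k\frac{u_k(x)I_k}{a_k-\rho/2}.
$$

The $I_k$ are independent, so $\Lambda(x)$ has mean $u(x)$ and variance at most $(2/\rho)\sum_ku_k(x)^2$. By Jensen's inequality,

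$$
\operatorname{KL}(P\|Q)\le\int\frac{(2/\rho)\sum_ku_k^2+(v-u)^2}{v}
\le\int\Big(\frac2\rho\max_ku_k+|u-u'|\Big)\le\frac{2c\Delta}\rho.\tag{5}
$$

**Comparison of posteriors.** Under $Q$ and given $S$, the labeled common points form a random matching. Its weights are $g_k(x)$, its class activities are $b_k=1-\int g_k\ge\rho$, and its point activities are $v(x)$. Each unmatched class is then marked independently with probability $\rho/(2b_k)$. Put $L_k^Q=\pi_k/b_k$. This vector satisfies (3), and

$$
Q(k\in J\mid S)=\tfrac\rho2L_k^Q(S),\qquad P(k\in J\mid S)=\tfrac\rho2L_k(S).
$$

For a set $A$ of classes, tilting $Q(\cdot\mid S)$ by $e^{t|J\cap A|}$ changes only the class activities and the marking probabilities. By negative correlation, $|J\cap A|$ has variance at most $c/4$ under every such tilt. Its centered log-moment generating function is therefore at most $ct^2/8$.

Let $\kappa(S)$ be the relative entropy between the two conditional laws given $S$. The variational inequality for relative entropy bounds the difference between the two conditional means of $|J\cap A|$ by $\sqrt{c\kappa(S)/2}$. Apply this to $A=\{k:L_k>L_k^Q\}$ and to its complement. The chain rule gives $\mathbb E_P\kappa(S)\le\operatorname{KL}(P\|Q)$, so by (5),

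$$
\mathbb E_\nu\|L-L^Q\|_1\le4c\rho^{-3/2}\sqrt\Delta.
$$

The same bound holds for $\mathbb E_{\nu'}\|L'-L^Q\|_1$. By (3), the function $\|L'-L^Q\|_1$ is $(2/\rho)$-Lipschitz. Consequently

$$
\mathbb E_\nu\|L-L'\|_1\le8c\rho^{-3/2}\sqrt\Delta+2W(\nu,\nu')/\rho.
$$

Finally, by (1),

$$
c\big(\mathcal E_\nu(h_{\nu'})-\mathcal E^*_\nu\big)\le2\,\mathbb E_\nu\!\int\max_k|f_kL_k-f'_kL'_k|
\le\frac2\rho\int\max_k|f_k-f_k'|+2\,\mathbb E_\nu\|L-L'\|_1.
$$

The right side is at most $4c\Delta/\rho+16c\rho^{-3/2}\sqrt\Delta\le20c\rho^{-3/2}\sqrt\Delta$. ∎

### A.4 Proof of Lemma 6

Take $\lambda=\sum_k\nu_k$ and $w_{kx}=f_k(x)\le1$. Starting from $S$, let points die at rate one, and let unlabeled points be born with intensity $\lambda$. Write $T$ for the configuration at time $s$, and $q=1-e^{-s}$. Each original point survives with probability $1-q$. The added points form a Poisson process of intensity $q\lambda$.

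Let $G$ be the graph on the classes and $T$, and let $M$ match each surviving original point to its class. Given $T$, it is a random matching with weights $w$ and common activity

$$
z=q/\sqrt{1-q}=2\sinh(s/2).
$$

Write $p=p(G)$ for its vector of edge probabilities, extended by zero when graphs are compared. In this proof $L_k(T)=\pi_k/q$. It is the density of the same process started without class $k$.

Let $U$ be the set of unmatched vertices and $p^0=\mathbb E[\mathbf 1_M\mid T,U]$. We will find a time $s$ at which $V=c^{-1}\mathbb E\|p^0-p\|^2$ is small. Fix $K\ge1$ and define

$$
A=\{ky:L_k(T-y)\le K\},\qquad\chi(s)=\mathbb E\sum_{e\in A}\sum_{e'}\operatorname{Cov}(\mathbf 1_{e\in M},\mathbf 1_{e'\in M}\mid T)^2.
$$

**Control of the covariances.** We have

$$
\mathbb E\|p\|^2=\max_b\mathbb E\big[2\langle\mathbf 1_M,b(T)\rangle-\|b(T)\|^2\big],\qquad
2\,\mathbb E\sqrt{L_k}=\min_{g>0}\big(\mathbb Eg(T)+\mathbb E_{-k}[1/g(T)]\big),
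$$

where $\mathbb E_{-k}$ refers to the process started without class $k$. These quantities lie in $[0,c]$ and $[0,2]$. They are smooth for $s>0$, since $|T|$ has Poisson tails. Their derivatives may therefore be computed with the optimizers $b=p$ and $g=\sqrt{L_k}$ held fixed.

A jump $T\to T'$ contributes $-\|p(G')-p(G)\|^2$ to the first derivative and $(g(T')-g(T))^2/g(T')$ to the second. Keeping only the deaths gives

$$
\int_0^\infty\!\mathbb E\sum_{y\in T}\|p(G-y)-p(G)\|^2ds\le c,\qquad
\int_0^\infty\!\mathbb E\sum_{y\in T}\frac{(g(T-y)-g(T))^2}{g(T-y)}ds\le2.\tag{6}
$$

Condition on the partner of a point $y$, or on its having none. By the Fact, class $k$ is then unmatched with probability at most $\pi_k(G-y)$. By Bayes' rule, conditioning on $k$ being unmatched moves the law of the partner of $y$ by at most $1-L_k(T)/L_k(T-y)$ in total variation. Hence

$$
\|p(G-k)-p(G)\|^2\le2\sum_y\Big(1-\frac{L_k(T)}{L_k(T-y)}\Big)^2\le8\sum_y\frac{(g(T-y)-g(T))^2}{g(T-y)^2}.
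$$

Since $g(T)\le g(T-y)$, the second part of (6) yields

$$
\int_0^\infty\mathbb E\big[L_k\mathbf 1_{L_k\le K}\|p(G-k)-p(G)\|^2\big]ds\le16\sqrt K.\tag{7}
$$

The row of the covariance matrix at $e=ky$ is $p_e(\delta_e+p(G-k-y)-p(G))$. Its squared norm is at most

$$
3p_e\big(1+\|p(G-y-k)-p(G-y)\|^2+\|p(G-y)-p(G)\|^2\big).
$$

For the middle term, use $\mathbb E\sum_yp_{ky}\phi(T-y)=(1-q)\mathbb E[L_k\phi(T)]$ and (7). For the last term, use (6). This gives

$$
\int_0^1\chi(s)\,ds\le54c\sqrt K.\tag{8}
$$

**Edges outside $A$.** Given $T$, let $M'$ be an independent copy of $M$. Then

$$
\mathbb E[(p_e^0-p_e)^2\mid T]=\mathbb E[(\mathbf 1_{e\in M}-\mathbf 1_{e\in M'})\,p_e^0\mid T].
$$

If $e$ lies on a cycle of $M\triangle M'$, exchanging $M$ and $M'$ on that cycle preserves $U$ and reverses the sign. So the expression is at most the probability that $e=ky$ belongs to $M$ and lies on a path component.

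In that event, remove $e$ and exchange the two matchings on the part of the path that ends at $y$. This is an injection into pairs of matchings of $G-k$ and $G-y$, and it divides the weight by $w_e$. The probability is therefore at most

$$
w_eR_k(G)R_y(G)=p_e\,L_k(T)/L_k(T-y).
$$

Since $\mathbb EL_k=1$, we obtain

$$
\mathbb E\sum_{e\notin A}(p_e^0-p_e)^2\le c/K.\tag{9}
$$

**A zero-free rectangle.** Fix $T$ and $M$, and put $F=(\mathbf 1_M-p)\mathbf 1_A$. Then $|F_e|\le1$, and $\sum_{e\ni v}F_e^2\le2$ at every vertex. For an induced subgraph $H$, let $Z_H(z,\zeta)$ be the partition function with activity $z$ and weights $w_ee^{\zeta F_e}$.

We claim that, for every $z>0$ and every $\zeta=t+i\theta$ with $|t|\le1$ and $|\theta|\le z/3$,

$$
Z_H(z,\zeta)\ne0,\qquad\operatorname{Re}(1/R_v)\ge z/2.\tag{10}
$$

Argue by induction. The hypothesis gives $|R_u-1/z|\le1/z$, so $\operatorname{Re}(e^{i\varphi}R_u)\ge-\varphi^2/(2z)$. Then (2) gives $\operatorname{Re}(1/R_v)\ge z-3\theta^2/z\ge z/2$, as claimed.

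Assume $z\le1$, let $n$ be the number of vertices of $G$, and put $\psi(\zeta)=\log(Z_G(z,\zeta)/Z_G(z,0))$. We show that

$$
\psi''(t)\le e^{48t/z}\big(\psi''(0)+80n\big)\qquad(0\le t\le1/4).\tag{11}
$$

The reflection argument is adapted from Michelen and Sahasrabudhe (2019). Write $r=z/12$. Deleting the vertices one at a time and using (10) gives $|\operatorname{Im}\psi|\le\pi n/2$. By the Schwarz lemma, $|\psi'|\le n/r$ for $|t|\le1/2$ and $|\theta|\le2r$.

Let $u=\operatorname{Re}\psi$. Positivity of the weights gives $u(t,\theta)\le u(t,0)$. For $0<a\le r$, the harmonic function

$$
u(t,\theta)-u(t,2a-\theta)+\pi n\sin\Big(\frac{a-\theta}r\Big)\frac{\cosh(t/r)}{\cosh(1/(2r))}
$$

is nonnegative on the boundary of $[-\frac12,\frac12]\times[0,a]$, and hence inside. It vanishes at $\theta=a$. Differentiating there shows that

$$
\operatorname{Im}\psi'(t+ia)\ge-\eta\quad\text{for }|t|\le1/3,\qquad\text{where }\eta=\pi nr^{-1}e^{-1/(6r)}.
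$$

For $|t|\le1/4$, the function $\varphi\mapsto\operatorname{Im}\psi'(t+re^{i\varphi})$ on $[0,\pi]$ has first two sine coefficients $r\psi''(t)$ and $r^2\psi'''(t)/2$. Add $\eta$ to make it nonnegative, and use $\sin2\varphi\le2\sin\varphi$. This gives

$$
\psi'''\le\frac4r\Big(\psi''+\frac{4\eta}{\pi r}\Big)\le\frac4r(\psi''+80n).
$$

Gronwall's inequality proves (11).

**Edges inside $A$.** Let $t=Kz\le1/4$ and $G_0=G-U$. Given $T$ and $U$, the matching $M$ is a weighted perfect matching of $G_0$. By Jensen's inequality,

$$
Z_{G_0}(z,t)\ge Z_{G_0}(0,t)\ge Z_{G_0}(0,0)\,e^{t\langle F,p^0\rangle}.\tag{12}
$$

Condition on the set of the $m$ surviving classes. Their points, in random order, have density $Z_{G_0}(0,0)/m!$ with respect to $\lambda^m$. Integrating term by term gives

$$
\mathbb E\frac{Z_{G_0}(z,0)}{Z_{G_0}(0,0)}\le\sum_j\binom mj\frac{(cz^2)^j}{j!}\le e^{2cz}.\tag{13}
$$

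To pass from $G_0$ to $G$, consider $R_v(z,\zeta)$ in any induced subgraph. For real $\zeta$, induction in (2) shows that $zR_v$ is nondecreasing in $z$ and that $R_v/z$ is nonincreasing. Raising the activity from $z$ to $6t$ therefore changes $\log R_v$ by at most $\log(6K)$.

At activity $6t$, (10) shows that $R_v$ has positive real part on $|\zeta|<2t$. Harnack's inequality puts $R_v(6t,t)/R_v(6t,0)$ in $[1/3,3]$. Altogether,

$$
|\log R_v(z,t)-\log R_v(z,0)|\le\log(108K^2).
$$

Apply this once for each vertex of $U$, and note that $\mathbb E|U|=2qc\le2zc$. With (12) and (13), we get

$$
\mathbb E\psi(t)\ge t\,\mathbb E\langle F,p^0\rangle-2cz\big(1+\log(108K^2)\big).
$$

On the other hand, $\psi'(0)=\langle F,p\rangle$, $\mathbb E\psi''(0)\le\chi(s)$ and $\mathbb En=2c$. Also $\mathbb E\langle F,p^0-p\rangle=\mathbb E\sum_{e\in A}(p_e^0-p_e)^2$. Taylor's formula, (11) and (9) now give

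$$
V\le\frac{3+2\log(108K^2)}K+\frac{Kz}2e^{48K}\Big(\frac{\chi(s)}c+160\Big).\tag{14}
$$

**Combination of bounds.** Put $s_0=-\log(1-\rho)$, $\ell=\log(1/s_0)$ and $K=(\log\ell)/100$. By (8), some $s\in[s_0,\sqrt{s_0}]$ satisfies $s\chi(s)\le108c\sqrt K/\ell$. For small $\rho$ we have $K\ge1$, $z\le2s$ and $Kz\le1/4$. Since $e^{48K}=\ell^{0.48}$, (14) gives $V\le C\log(2K)/K$.

An observer of $(T,U)$ can discard the added points, redraw the missing classes, and apply the Bayes rule for $\nu$. Hence

$$
\mathbb E\sum_y\max_kp^0_{ky}\ge(1-q)\,c\,(1-\mathcal E_\nu^*).
$$

Since $\mathbb E|T|=c$, replacing $p^0$ by $p$ loses at most $c\sqrt V$, by Cauchy–Schwarz. So the rule $\arg\max_kp_{ky}$ has error at most $\mathcal E_\nu^*+\sqrt V/(1-q)$ per surviving point.

Finally, $q\ge\rho$. An observer of a domain from $\nu^\rho$ can therefore simulate this rule for any given point, by thinning the other points further and adding the Poisson points. This proves Lemma 6. ∎

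## References

- G. Blanchard, G. Lee and C. Scott. Semi-supervised novelty detection. *JMLR*, 2010.
- G. Blanchard, G. Lee and C. Scott. Generalizing from several related classification tasks to a new unlabeled sample. *NIPS*, 2011.
- G. Blanchard, A. A. Deshmukh, Ü. Dogan, G. Lee and C. Scott. Domain generalization by marginal transfer learning. *JMLR*, 2021.
- C. Daskalakis, G. Kamath and C. Tzamos. On the structure, covering, and learning of Poisson multinomial distributions. *FOCS*, 2015.
- A. A. Deshmukh, Y. Lei, S. Sharma, U. Dogan, J. W. Cutler and C. Scott. A generalization error bound for multi-class domain generalization. arXiv:1905.10392, 2019.
- I. Diakonikolas, D. Kane and A. Stewart. Properly learning Poisson binomial distributions in almost polynomial time. *COLT*, 2016. Proposition 7(b) adapts their trigonometric lower bound for parameter estimation.
- Z. Fan, T. L. H. Wee and K. Y. Yang. Bayesian inference of planted matchings: Local posterior approximation and infinite-volume limit. arXiv:2603.08542, 2026.
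- S. Garg, S. Balakrishnan and Z. Lipton. Domain adaptation under open set label shift. *NeurIPS*, 2022.
- Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.
- O. Heilmann and E. Lieb. Theory of monomer-dimer systems. *Comm. Math. Phys.*, 1972.
- L. Lamy. The econometrics of auctions with asymmetric anonymous bidders. *J. Econometrics*, 2012.
- Y. Liang and Y. Han. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584, 2025.
- U. Maniyar et al. Zero shot domain generalization. arXiv:2008.07443, 2020.
- M. Michelen and J. Sahasrabudhe. Central limit theorems and the geometry of polynomials. arXiv:1908.09020, 2019.
- R. Vandermeulen and C. Scott. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.*, 2019.
- L. Wu. A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probab. Theory Related Fields*, 2000.
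- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.
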